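# Probabilistic Trees, Matryoshki and the Rates of Interpretable Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the depth of a decision tree can grow as it approximates a fixed concept to error $\varepsilon$. Bressan et al. proved that, if any rate holds for all distributions, then constant depth suffices when the tests have finite VC dimension, and depth $O(\log(1/\varepsilon))$ suffices in general. They left open whether constant depth always suffices. It does not, and we describe everything that can happen instead. The possible sequences of worst-case errors, indexed by depth, are exactly the fixed points of an operator that nests trees inside a probabilistic tree. The possible rates are, up to constants, exactly the nondecreasing concave functions of $\log(1/\varepsilon)$, and one distribution is hardest at all accuracies. Repeated nesting also lowers the bound for general complexity measures from polynomial in $1/\varepsilon$ to $O(\log^2(1/\varepsilon))$.

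## 1 Introduction

A common way to explain a complicated classifier is to imitate it with a small decision tree built from simple tests. A more faithful imitation needs a deeper tree, and a deeper tree is harder to read. One would thus like to know the price of accuracy in advance, without assumptions on the data distribution.

Bressan, Cesa-Bianchi, Esposito, Mansour, Moran and Thiessen [1] made this question precise. They call a concept *interpretable* by a class of tests $\mathcal H$ if some function of $\varepsilon$ bounds the required depth, up to a factor that may depend on the distribution. When $\mathcal H$ has finite VC dimension, they show that an interpretable concept needs only constant depth. For other classes they obtain depth $O(\log(1/\varepsilon))$, and leave open whether this case also collapses to a constant. For their more general *graded* complexity measures, the corresponding bound is polynomial in $1/\varepsilon$.

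Upper bounds of this kind come from boosting [2, 3, 4]. Lower bounds for boosting, such as Freund's [3], limit what can be done with weak classifiers of one given quality. In the present problem a single class must be hard at every accuracy. Its deep trees may also be far better than anything obtained by boosting its shallow ones.

Our approach comes from Grossmann [5], who studied trees whose nodes are probabilistic classifiers. His key idea is to collect the leaves of a tree into two outcomes and use the result as one node of another tree. Doing so recursively gives a *matryoshka*. He used this to improve training error bounds. We use it to relate the best errors attainable at different depths, and we show that it accounts for *every* such relation. This exact characterization is our main contribution (Section 4).

It follows that, for every concave increasing bijection $\varphi$ of $[0,\infty)$, there are a concept and a class on a countable domain for which the worst-case depth is exactly

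$$\left\lceil \varphi\left(\log_2\frac{1-\varepsilon}{\varepsilon}\right)\right\rceil ,\qquad 0<\varepsilon<\tfrac12 .$$

So $\log(1/\varepsilon)$, $\sqrt{\log(1/\varepsilon)}$ and $\log\log(1/\varepsilon)$ all occur. Conversely, every unbounded rate is of this form up to constants.

We then nest two-node trees repeatedly (Section 5). This gives the bound $O(\log^2(1/\varepsilon))$ for every graded measure, and shows that distribution-dependent and uniform rates coincide. We also classify the rates for the logarithm of tree size, for circuit size and for formulas without negation.

Several of our tools are classical. The reweighting arguments follow Freund [3] and Freund and Schapire [6], and recursive boosting goes back to Schapire [2]. Amplification by alternating conjunctions and disjunctions is due to Moore and Shannon [7] and Valiant [8]; see also Boppana [9]. Gap majority and noisy queries are standard in query complexity [10], where distributions that are hard at all biases have also been studied [11].

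Section 2 fixes the definitions. Section 3 treats the logarithmic rate, which already answers the question of [1]. Sections 4 and 5 contain the general theory, and Section 6 discusses what remains open. No proof relies on the results of [1] or [5].

## 2 Interpretability rates

Let $X$ be a measurable space, $c:X\to\{0,1\}$ a measurable concept and $\mathcal H$ a class of measurable tests $X\to\{0,1\}$. A *classifier* is a Boolean combination of finitely many tests. Its error under a distribution $P$ is $\mathrm{err}_P(g)=P(g\ne c)$.

A *cost* assigns to each classifier a value $\kappa(g)\in[0,\infty]$ such that

$$\kappa(g\wedge g'),\ \kappa(g\vee g')\ \le\ \kappa(g)+\kappa(g'). \tag{1}$$

The following are costs, each being minimized over the representations of $g$:

- *Depth*: the depth of a decision tree with tests in $\mathcal H$.
- *Log-size*: the base-2 logarithm of the number of leaves of such a tree.
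- *Circuit size*: one plus the number of gates of a circuit over $\neg$ and binary $\wedge,\vee$.
- *Positive size*: the number of occurrences of tests in a formula over $\wedge,\vee$, or $\infty$ if there is no such formula.

A graded measure $\Gamma$ [1] vanishes on $\mathcal H$ and satisfies $\Gamma(\neg g)\le1+\Gamma(g)$ and $\Gamma(g\wedge g'),\Gamma(g\vee g')\le 1+\Gamma(g)+\Gamma(g')$. Thus $1+\Gamma$ is a cost too.

We write $\varepsilon=2^{-t}$ and set

$$K(t\mid P)=\inf\{\kappa(g):\mathrm{err}_P(g)\le2^{-t}\},\qquad K(t)=\sup_P K(t\mid P).$$

Both are nondecreasing in $t$.

**Definition:** The pair $(c,\mathcal H)$ is *interpretable at rate* $f:[1,\infty)\to[1,\infty)$ if, for each $P$, one has $K(t\mid P)=O(f(t))$ as $t\to\infty$, with a constant that may depend on $P$. It is *uniformly interpretable* at that rate if $K(t)=O(f(t))$. It is *interpretable* if it is interpretable at some rate.

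For depth we will study a finer object, the *profile* of the pair:

$$e_n=\sup_P\ \inf\{\mathrm{err}_P(g): g\text{ has depth at most }n\},\qquad n\ge1 .$$

Constant trees show that $e_n\le\frac12$.

Finally, we call $\varphi$ *admissible* if it is a concave increasing bijection of $[0,\infty)$. Its inverse, always written $\psi$, is convex and vanishes at $0$. Hence $\psi(a)+\psi(a')\le\psi(a+a')$.

## 3 The logarithmic rate

### 3.1 Reweighting property

We first recall a standard boosting calculation [6] in the form that we need. Let $0<\varepsilon<1$, and let $\mathcal G$ be a set of classifiers that contains, for every distribution, one of error at most $\varepsilon$.

Fix $P$ and choose $g_1,\dots,g_T\in\mathcal G$ in turn. Let $W_j(x)$ count the classifiers among the first $j$ that err on $x$. We take $g_{j+1}$ with error at most $\varepsilon$ under the distribution proportional to $\varepsilon^{-W_j}\,dP$. Then

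$$E_P\,\varepsilon^{-W_{j+1}}\le\bigl(1+\varepsilon(\varepsilon^{-1}-1)\bigr)E_P\,\varepsilon^{-W_j}\le 2\,E_P\,\varepsilon^{-W_j}.$$

Since $W_0=0$, Markov's inequality gives, for every $w\ge0$,

$$P(W_T\ge w)\le 2^T\varepsilon^{w}. \tag{2}$$

### 3.2 A concept that needs logarithmic depth

We now show that constant depth can fail. The example is the gap majority function, taken at all resolutions at once.

A *picture* is a finite union of intervals $[a,a')\subseteq[0,1)$ with rational endpoints. Let $X$ be the countable set of pictures of length at most $\frac1{16}$, labeled $0$, or at least $\frac{15}{16}$, labeled $1$. For $s\in[0,1)$, the test $h_s$ asks whether $s$ belongs to the picture.

On each picture, a uniformly random $s$ gives the wrong label with probability at most $\frac1{16}$. So for every $P$ some $h_s$ has error at most $\frac1{16}$. By (2), a majority vote of $N$ tests achieves error at most $2^N16^{-N/2}=2^{-N}$.

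In the other direction, cut $[0,1)$ into $N\ge2$ equal cells, and let $P_N$ be uniform on the members of $X$ that are unions of cells. There are fewer than $2^N$ of them, so a tree with error at most $2^{-N}$ is correct on all of them.

Suppose that such a tree inspects at most $N/16$ cells of the empty picture. The picture consisting of all the other cells has label $1$ and reaches the same leaf, which is a contradiction. For depth we thus have

$$N/16<K(N)\le N\qquad(N\ge2). \tag{3}$$

**Result 1.** *There is a uniformly interpretable pair whose worst-case depth is $\Theta(\log(1/\varepsilon))$.*

## 4 Trees of trees and error profiles

Having seen that both the constant and the logarithmic rate occur, we now determine all possible profiles.

### 4.1 Trees with noisy nodes

Let $\delta=(\delta_d)_{d\ge1}$ be a sequence in $[0,\frac12]$, and let $b$ be a hidden bit. A *node of type $d$* outputs $b$, flipped with probability $\delta_d$ independently of all other nodes. It stands for an inner tree of depth $d$ whose leaves have been collected into two outcomes.

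A *scheme* is a finite binary tree of such nodes, with leaves labeled $0$ or $1$. It has *budget* $n$ if the types along every path sum to at most $n$. There are finitely many schemes with a given budget.

For a scheme $\sigma$, let $\alpha_\sigma$ and $\beta_\sigma$ be its error probabilities when $b=0$ and when $b=1$. For $p,q\ge0$, put

$$V_n(p,q)=\min_{\sigma\text{ of budget }n}\,(p\,\alpha_\sigma+q\,\beta_\sigma),\qquad (\mathcal N\delta)_n=V_n(\tfrac12,\tfrac12).$$

We call $\mathcal N$ the *nesting operator*. We will use three properties:

- $\mathcal N\delta\le\delta$, because one node of type $n$ is a scheme of budget $n$.
- $(\mathcal N\delta)_n$ is continuous in $\delta_1,\dots,\delta_n$, being a minimum of finitely many polynomials.
- $V_n(p,1-p)\le(\mathcal N\delta)_n$. Indeed, $V_n$ is concave, and exchanging $0$ and $1$ throughout a scheme shows that it is symmetric.

### 4.2 Bound on the error of a tree of trees

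Real inner trees do not err independently. We now show that they can nevertheless do as well as any scheme.

Suppose that the profile of $(c,\mathcal H)$ satisfies $e_d\le\delta_d$ for all $d$. We prove, by induction on $n\ge0$, that every finite measure $\mu$ on $X$ satisfies

$$\inf\{\mu(g\ne c):g\text{ has depth at most }n\}\le V_n(p,q), \tag{4}$$

where $p=\mu(c=0)$ and $q=\mu(c=1)$.

Take a scheme that attains $V_n(p,q)$. If it is a single leaf, as it must be when $n=0$, a constant tree proves (4). Otherwise, let $d$ be the type of its root. For $i\in\{0,1\}$, let $\alpha_i,\beta_i$ be the error probabilities of the subscheme that follows output $i$; this subscheme has budget $n-d$. With $u=\alpha_1-\alpha_0$ and $v=\beta_0-\beta_1$,

$$V_n(p,q)=p\alpha_0+q\beta_1+\delta_d\,(pu+qv).$$

Now let $g$ be any tree of depth at most $d$, and put

$$x=\mu(c=0,\ g=1),\qquad y=\mu(c=1,\ g=0).$$

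Collect its leaves into the two sets $\{g=0\}$ and $\{g=1\}$. Apply the induction hypothesis, with depth $n-d$, to the restriction of $\mu$ to each set, and attach the resulting trees below the corresponding leaves. The new tree has depth at most $n$. Up to an arbitrarily small excess, its error is at most

$$(p-x)\alpha_0+y\beta_0+x\alpha_1+(q-y)\beta_1=p\alpha_0+q\beta_1+ux+vy .$$

It remains to choose $g$ so that $ux+vy\le\delta_d(pu+qv)$, again up to an arbitrarily small excess.

If $u,v\ge0$, multiply $\mu$ by $u$ on $\{c=0\}$ and by $v$ on $\{c=1\}$. The new measure has total mass $pu+qv$, and the error of $g$ under it is $ux+vy$. The hypothesis $e_d\le\delta_d$ supplies $g$. (If the mass is zero, any $g$ will do.)

If $u<0$ or $v<0$, the number $m=\min(pu,qv)$ is at most $0$. One of the two constant trees has $ux+vy=m$, and $m\le2\delta_d\,m\le\delta_d(pu+qv)$.

This proves (4). Taking the supremum over distributions gives

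$$e\le\delta\quad\Longrightarrow\quad e\le\mathcal N\delta . \tag{5}$$

In particular, choosing $\delta=e$ shows that $e=\mathcal Ne$.

### 4.3 Building a class with a given profile

We now construct, for an arbitrary $\delta$, a pair whose profile is exactly $\mathcal N\delta$. The idea is to hide each node of type $d$ behind $d$ tests.

For later use we allow general functions $F_d:\{0,1\}^{m_d}\to\{0,1\}$. We require only that, for $N<d$, the function $F_N$ is obtained from $F_d$ by fixing some inputs.

**The domain.** For $N,M\ge1$, consider tuples $(b,z)$, where $b$ is a bit and $z$ consists of *groups*

$$z_{d,r}\in\{0,1\}^{m_d},\qquad 1\le d\le N,\quad 1\le r\le M.$$

The group $z_{d,r}$ has type $d$, and it *lies* if $F_d(z_{d,r})\ne b$. The *block* $X_{N,M}$ is the set of tuples in which at most $\delta_dM$ groups of type $d$ lie, for each $d<N$, and no group of type $N$ lies.

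Let $X$ be the disjoint union of these finite blocks, and let $c(b,z)=b$. A function belongs to $\mathcal H$ if, on each block, it is constant or equal to one of the bits of $z$. The choice may differ between blocks.

**Good classifiers.** Fix $P$ and $d$. In each block, averaging over $r$ gives a group of type $\min(d,N)$ that lies on at most a fraction $\delta_d$ of the block's mass. Let $h_1,\dots,h_{m_d}$ read that group, padded with the appropriate constants if $N<d$. Then

$$\mathrm{err}_P\bigl(F_d(h_1,\dots,h_{m_d})\bigr)\le\delta_d . \tag{6}$$

**Hard distributions.** Fix $N$ and $0<\theta<1$. Let $Q$ draw $b$ uniformly and then draw the groups independently given $b$. A group of type $d<N$ lies with probability $\theta\delta_d$, and a group of type $N$ never lies. We specify the rest of the law of a group once $F_d$ is chosen.

By the law of large numbers, $Q(X_{N,M})\to1$ as $M\to\infty$. Let $P$ be $Q$ conditioned on this block. On the block, a tree or formula over $\mathcal H$ is a tree or formula in the bits of $z$ and constants, so it can also be evaluated under $Q$. For every such $g$,

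$$\mathrm{err}_P(g)\ge\mathrm{err}_Q(g)-\bigl(1-Q(X_{N,M})\bigr). \tag{7}$$

**The profile.** Take $F_d$ to be the parity of $d$ bits. By (6) we have $e\le\delta$, and so $e\le\mathcal N\delta$ by (5).

For the reverse inequality at depth $n$, take $N=n+1$. Under $Q$, let each group be uniform among the strings of its parity. Consider a tree of depth at most $n$, with constant and repeated tests removed. Its run under $Q$ can be simulated as follows:

- If a test leaves some bit of its group unread, answer with a fresh fair coin.
- If it reads the last bit of a group of type $d$, call a noisy node with error $\theta\delta_d$. Answer so that the parity of the group equals the node's output.

The simulation is exact, because any proper subset of the bits of a group is uniform and independent of its parity. Completing a group of type $d$ takes $d$ tests. So no group of type $N$ is completed, and the types called sum to at most $n$.

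Once the fair coins are fixed, the simulation is a scheme of budget $n$ for the sequence $\theta\delta$. The tree therefore has error at least $(\mathcal N(\theta\delta))_n$ under $Q$. We apply (7), let $M\to\infty$, and then let $\theta\to1$. This gives $e_n\ge(\mathcal N\delta)_n$. Together with Section 4.2, we have proved the main result.

**Result 2.** *A sequence $e$ in $[0,\frac12]$ is the profile of some pair $(c,\mathcal H)$ if and only if*

$$\mathcal Ne=e . \tag{8}$$

*Moreover, for every $\delta$, the sequence $\mathcal N\delta$ is the profile of a pair on a countable domain.*

Two special cases illustrate this:

- Up to depth three, the only constraints are $e_2\le e_1$ and $e_3\le\min(e_2,\ 3e_1^2-2e_1^3)$. The last expression is Schapire's bound for a majority of three [2].
- Take $\delta_1=\frac12-\gamma$ and $\delta_d=\frac12$ for $d>1$. Then $(\mathcal N\delta)_n$ is the error of a majority of $n$ independent votes, with ties broken at random. So, for one fixed class and at every depth, no tree improves in the worst case on the binomial bound of boosting by majority [3].

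### 4.4 Depth as a function of the accuracy

We now exhibit a large family of fixed points. Let $\varphi$ be admissible, and put

$$\delta_d=\frac1{1+2^{\psi(d)}} . \tag{9}$$

A node of type $d$ multiplies the posterior odds of $b$ by $2^{\pm\psi(d)}$. Since $\psi$ is superadditive, the odds at any leaf of a scheme of budget $n$ lie between $2^{-\psi(n)}$ and $2^{\psi(n)}$. Every leaf is therefore wrong with conditional probability at least $\delta_n$, and $\mathcal N\delta=\delta$.

Consider the parity construction for this sequence, and let $0<\varepsilon<\frac12$. If $\delta_n\le\varepsilon$, then (6) gives a tree of depth $n$ and error at most $\varepsilon$ for every $P$. If $\delta_n>\varepsilon$, then $e_n>\varepsilon$, and some $P$ admits no such tree. Depth zero fails on balanced distributions. Solving $\delta_n\le 2^{-t}$ for $n$ gives the depth announced in the introduction:

$$K(t)=\left\lceil\varphi\bigl(\log_2(2^t-1)\bigr)\right\rceil\qquad(t>1). \tag{10}$$

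## 5 Matryoshki and general costs

A tree of depth $O(t)$ may have $2^{\Theta(t)}$ leaves. Expanding it into conjunctions and disjunctions thus bounds a general cost only by a power of $1/\varepsilon$. We avoid this expansion by nesting very small trees.

### 5.1 Bound for nested two-node trees

A conjunction is a tree with two nodes, and so is a disjunction. Two levels of nesting give

$$g=(g_1\wedge g_2)\vee(g_3\wedge g_4).$$

This classifier is correct wherever at most one $g_i$ is wrong. Suppose that $K(t)$ is finite, and apply (2) with $T=4$ and $w=2$ to the classifiers of cost at most $K(t)+\eta$. We obtain error at most $16\cdot2^{-2t}$ at cost at most $4(K(t)+\eta)$. Since $\eta>0$ is arbitrary,

$$K(2t-4)\le4K(t).$$

Nesting $j$ times gives $K\bigl(4+2^j(t-4)\bigr)\le4^jK(t)$. For $t'\ge t\ge8$, choose $j$ with $2t'/t\le2^j<4t'/t$. Then $4+2^j(t-4)\ge t'$, so every cost satisfies

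$$K(t')\le16\,(t'/t)^2\,K(t). \tag{11}$$

### 5.2 One distribution for all accuracies

We now compare distribution-dependent and uniform rates. For a mixture $P=\sum_{j\ge1}2^{-j}P_j$, one has $\mathrm{err}_{P_j}\le2^j\,\mathrm{err}_P$, and hence

$$K(t+j\mid P)\ge K(t\mid P_j). \tag{12}$$

Suppose that the pair is interpretable at rate $f$. As in [1], a mixture first shows that $K$ is finite. If $K(8)$ were infinite, we could choose $P_j$ with $K(8\mid P_j)>j\,f(8+j)$, and (12) would contradict the rate. So $K(8)$ is finite, and (11) gives $K(t)=O(t^2)$.

Now choose $P_j$ with $K(j\mid P_j)\ge K(j)/2$, and call the mixture $P^*$. For $t\ge16$ and $j=\lfloor t/2\rfloor$, we have $j\ge8$ and $t/j\le3$. By (12) and (11),

$$K(t\mid P^*)\ge K(2j\mid P^*)\ge K(j)/2\ge K(t)/288 .$$

The left side is $O(f(t))$, which proves the following.

**Result 3.** *For every cost, and so for every graded measure, a pair that is interpretable at rate $f$ is uniformly interpretable at the same rate $f$. It also satisfies $K(t)=O(t^2)$. There is one distribution $P^*$ with $K(t\mid P^*)\ge K(t)/288$ for all $t\ge16$.*

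In particular, allowing constants to depend on the distribution does not improve the rates (3) and (10).

### 5.3 Rates for trees and circuits

We now show that the concave rates are the only ones for depth, log-size and circuit size.

For these three costs, a majority of $T$ classifiers of cost at most $k$ has cost at most $ATk$, with an absolute constant $A\ge1$. For trees, evaluate the classifiers one after another. For circuits, add a majority circuit with $O(T)$ gates.

Let $t'\ge t\ge8$. By (2), a majority of $T$ classifiers of error $2^{-t}$ achieves error at most $2^{T(1-t/2)}\le2^{-Tt/4}$. Taking $T=\lceil4t'/t\rceil$ gives

$$K(t')\le5A\,(t'/t)\,K(t). \tag{13}$$

For an interpretable pair, define on $[0,\infty)$

$$\varphi_0(t)=\inf_{s\ge8}K(s)\,(1+t/s).$$

This function is continuous, concave and nondecreasing. For $t\ge8$, the choice $s=t$ gives $\varphi_0(t)\le2K(t)$. Monotonicity when $s\ge t$, and (13) when $s\le t$, give $\varphi_0(t)\ge K(t)/(5A)$. If $K$ is unbounded, then $\varphi=\varphi_0-\varphi_0(0)$ is admissible and $K=\Theta(\varphi)$.

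Conversely, let $\varphi$ be admissible and take the pair of Section 4.4. Its depth is $\Theta(\varphi)$ by (10). Its circuit size is also $\Theta(\varphi)$. Indeed, parity has circuits of linear size, and a circuit of size $k$ depends on at most $k$ tests, so it can be evaluated in depth $k$.

Log-size is at most depth, so only its lower bound remains. Take a tree with at most $2^n$ leaves, $n\ge1$, and use $Q$ with $N=n+1$ and $\theta=\frac12$. After constant and repeated tests are removed, some leaf has depth at most $n$.

Condition on the value of $b$ for which that leaf is wrong. If the path to it reads $k$ bits of a group but not the whole group, these bits match the path with probability $2^{-k}$. A fully read group of type $d$ matches with probability at least

$$2^{-(d-1)}\,\delta_d/2\ \ge\ 2^{-2d-\psi(d)}.$$

Multiplying over groups shows that the error under $Q$ is at least $2^{-1-2n-\psi(n)}$. For large $M$, (7) gives one distribution under which all these trees have error at least

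$$2^{-2-2n-\psi(n)}\ge2^{-B\psi(n)},\qquad B=1+4/\psi(1). \tag{14}$$

Here we used $\psi(n)\ge n\psi(1)$. Achieving error $2^{-t}$ under every distribution therefore requires $n\ge\varphi(t/B)\ge\varphi(t)/B$.

**Result 4.** *For depth, log-size and circuit size, an interpretable pair has either bounded $K$, or $K=\Theta(\varphi)$ for an admissible $\varphi$. Every admissible $\varphi$ occurs, on a countable domain and for all three costs at once.*

### 5.4 Rates for positive formulas

We now show that the exponent $2$ in (11) cannot be lowered for general costs.

By (11), the function $\sqrt K$ satisfies an inequality of the form (13). The argument of Section 5.3 then shows that, for any cost and any interpretable pair, $K$ is bounded or is $\Theta(\varphi^2)$ with $\varphi$ admissible.

To realize $\varphi^2$ for positive size, use the construction of Section 4.3 with the sequence (9). This time a group of type $d$ is a $d\times d$ array, and $F_d$ asks whether some row consists of ones. Fixing the extra rows to $0$ and the remaining extra entries to $1$ turns $F_d$ into $F_N$. By (6), $K(t)\le\lceil\varphi(t)\rceil^2$.

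For the lower bound we use the length–width argument of Moore and Shannon [7]. A positive formula with $L$ occurrences of variables has sets of variables $S_0,S_1$ such that $|S_0|\,|S_1|\le L$, and setting all of $S_i$ to $i$ forces the value $i$.

This is clear for a single variable. For a conjunction, take the union of the two sets $S_1,S_1'$ and the smaller of $S_0,S_0'$. Then

$$(|S_1|+|S_1'|)\min(|S_0|,|S_0'|)\le|S_1||S_0|+|S_1'||S_0'|.$$

Disjunctions are symmetric, so the claim follows by induction.

Fix $n\ge1$, and define $Q$ with $N=2n$ and $\theta=\frac12$ as follows:

- In a lying group, all bits equal $1-b$.
- If $b=0$, a truthful group has one uniformly placed zero in each row, and ones elsewhere.
- If $b=1$, a truthful group has one uniformly chosen row of ones, and zeros elsewhere.

Given $b$, each bit of a group of type $d$ thus equals $b$ with probability at most $1/d$.

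Take a positive formula of size at most $n^2$, restrict it to the block and eliminate constants. If it becomes constant, its error under $Q$ is $\frac12$. Otherwise some $S_i$ has at most $n$ elements.

Condition on $b=1-i$, and consider a group of type $d$ that contains $k\ge1$ elements of $S_i$. If $d\ge2k$, they all equal $i$ with probability at least $1-k/d\ge\frac12$. If $d<2k$, then $d<N$, and the group lies with probability $\delta_d/2\ge2^{-2-\psi(2k)}$. In both cases these $k$ bits all equal $i$ with probability at least $2^{-2k-\psi(2k)}$.

Multiplying over groups shows that the formula has error at least $2^{-1-2n-\psi(2n)}$ under $Q$. As in (14), one distribution on $X$ gives all these formulas error at least $2^{-B\psi(2n)}$. Achieving error $2^{-t}$ therefore requires $2n\ge\varphi(t)/B$.

**Result 5.** *For positive size, an interpretable pair has either bounded $K$, or $K=\Theta(\varphi^2)$ for an admissible $\varphi$. Every admissible $\varphi$ occurs. In particular, the rate $\log^2(1/\varepsilon)$ is attained.*

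### 5.5 Worst rate for a graded measure

Graded measures allow cheap negations, so Result 5 gives no lower bound for them. We can still identify their worst rate.

Let $\Lambda(N)$ be the least number of variable occurrences in a formula over $\wedge,\vee,\neg$ on $N$ bits that equals $0$ on inputs of weight at most $N/16$ and $1$ on inputs of weight at least $15N/16$.

Take an interpretable pair and the cost $1+\Gamma$. By (2) with $\varepsilon=2^{-32}$, we can choose $N$ classifiers so that $P(W_N\ge N/16)\le2^{-N}$. Substitute them into such a formula, with its negations pushed to the variables. This gives

$$K(N)\le\Lambda(N)\,\bigl(K(32)+1\bigr).$$

Conversely, the number of gates of a smallest formula is a graded measure. For the pictures of Section 3.2, a formula of error at most $2^{-N}$ under $P_N$ is correct on the whole support. For this measure and this pair, therefore, $K(N)\ge\Lambda(N)$.

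**Result 6.** *Every interpretable pair has $K(N)=O(\Lambda(N))$ for every graded measure, and this order is attained.*

## 6 Discussion and conclusions

We have answered the question left open in [1]: without finite VC dimension, interpretability does not imply constant depth, and the logarithmic bound is tight. Between these extremes lie all the concave functions of $\log(1/\varepsilon)$, and no other rates. More exactly, the only constraint on the errors at different depths is that trees can be used as nodes of other trees.

One part of the collapse found in [1] does hold for all classes. Letting the constant depend on the distribution never changes the rate, for any cost satisfying (1).

We have not determined the exponent of the worst rate for graded measures. Result 6 shows that this is the same problem as finding the formula size of gap majority when negations are allowed. Equations (3) and (11), applied to pictures, give only $N/16<\Lambda(N)=O(N^2)$. It would also be interesting to find familiar geometric classes that have the intermediate rates, since our examples were built for that purpose.
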